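# The Cost of Gaps in a Block-Sparse Cholesky Factor: A Phase Transition at Half the Sample Size

Claude

*Autonomous unpublished manuscript*

> Block penalization estimates a precision matrix by keeping a few off-diagonal bands of its modified Cholesky factor. Unlike banding, it may leave gaps between the bands it keeps. We ask whether the gaps have a statistical cost, and find one in the implied covariance matrix. Suppose $k$ bands, including all the true non-zero ones, are fitted by least squares to $n$ Gaussian observations of dimension $p$, with $k/n\to\gamma<1$. For consecutive bands the covariance estimator is exactly unbiased. For scattered bands, which include typical sparse sets of bands, we prove a phase transition at $\gamma=1/2$. Below this value the estimator is inflated by the factor $(1-\gamma)^2/(1-2\gamma)$, whatever the true well-conditioned model. From this value on, the average fitted variance tends to infinity in probability, although the estimator exists and its Kullback-Leibler risk per variable has the same finite limit as for banding. The dimension may be as large as $\log p=o(n)$. For a class of models we locate the transition to within five observations, and show that beyond it the expected fitted variances grow exponentially along the ordering.

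*Short Title*: Gaps in Block-Sparse Cholesky Factors.

## 1 Introduction

A fitted Gaussian model for ordered data is often used in two ways. Discriminant analysis and likelihood evaluation use its precision matrix $\Omega$, while simulation and the assessment of risk use its covariance matrix $\Sigma=\Omega^{-1}$. When the dimension $p$ exceeds the sample size $n$, it is common to regularize $\Omega$ and to obtain $\Sigma$ by inversion.

The modified Cholesky decomposition of Pourahmadi (1999) is a standard tool for this. It represents a centered vector $(y_1,\dots,y_p)^T$ by
$$y_i=\sum_{j<i}\phi_{i,j}y_j+\epsilon_i,\qquad T\Sigma T^T=D, \tag{1.1}$$
where $T$ is unit lower triangular with entries $-\phi_{i,j}$, and $D$ holds the innovation variances. Huang *et al.* (2006) penalized the entries of $T$ one at a time. Bickel and Levina (2008) kept its first $k$ off-diagonal bands. Levina, Rothman and Zhu (2008) and Yu and Bien (2017) let the bandwidth vary by row.

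Lam (2008) proposed penalizing each band as a block, so that a zero band can precede a non-zero one. He proved an oracle property and obtained operator norm consistency for $\Omega$ when $(k+1)^5\log p/n\to0$. His simulations use the Kullback-Leibler loss for $\Omega$, and his call center forecasts use the implied estimator of $\Sigma$.

The freedom to leave gaps is what distinguishes block penalization from banding, and we ask what it costs. A count of parameters suggests that it costs nothing once the bands are known, and for the Kullback-Leibler loss this is correct. For the covariance matrix it is not. For instance, take independent variables with unit variances, $n=100$, and fit $60$ bands by least squares. If these are the first $60$ bands, every fitted variance has expectation exactly one. If they are spread out as in Section 3, with largest lag $K$, then the fitted variance of variable $100K$ has expectation above $10^{11}$.

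Our main result, Theorem 2, identifies the transition behind this example. With scattered bands, $n>k$ observations suffice for the estimator to exist, but asymptotically more than $2k$ are needed to keep its average fitted variance bounded.

Among related work, Liu and Ren (2020) found minimax rates for bandable Cholesky factors, and Dallakyan and Pourahmadi (2020) studied penalties that smooth the bands. A choice of bands is also a directed acyclic graph. For such graphs, the sample size at which the maximum likelihood estimator exists is known (Drton *et al.*, 2019). Bhattacharyya *et al.* (2022) gave nearly optimal guarantees for the same least squares estimator in Kullback-Leibler divergence, and Ben-David *et al.* (2011) compared estimators numerically under Stein's loss.

Two older observations are close in spirit. A subset autoregression fitted to one series need not be stationary (see Brockwell, Dahlhaus and Trindade, 2005, for such fits). Also, a linear recursion with independent random coefficients loses mean square stability when their variance is too large (Athans, Ku and Gershwin, 1977). In our problem all coefficients are estimated from the same data, and the dependence between them decides the answer. To our knowledge, neither the threshold nor the inflation factor has been described before.

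Section 2 sets up the problem and states the results, and Section 3 gives examples. Theorems 1 and 2 are proved in the Appendix, and Theorem 3 in the Supplement.

## 2 Block-Sparse Estimation Framework

### 2.1 The oracle estimator

We observe $n$ independent $N_p(0,\Sigma_0)$ vectors. Write $T_0$, $D_0=\operatorname{diag}(\sigma_i^2)$ and $\Omega_0$ for the true matrices, and $Y_i\in\mathbb R^n$ for the observations on variable $i$. Let $J\subset\{1,\dots,p-1\}$ be a non-random set of $k\le n-3$ lags, and put $K=\max J$. We assume throughout that every non-zero off-diagonal band of $T_0$ has its lag in $J$. Define
$$P_i=\{i-s:\ s\in J,\ s<i\},\qquad k_i=|P_i|,\qquad X_i=(Y_j)_{j\in P_i},\qquad W_i=X_i^TX_i .$$
Thus $k_i=k$ for $i>K$. The oracle estimator is given by
$$\hat\phi_i=W_i^{-1}X_i^TY_i,\qquad \hat\sigma_i^2=n^{-1}\|Y_i-X_i\hat\phi_i\|^2,\qquad \hat\Sigma=\hat\Omega^{-1}=\hat T^{-1}\hat D\hat T^{-T}. \tag{2.1}$$
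It is the maximum likelihood estimator for the band set $J$. It is also what the one-step estimator of Lam (2008) returns when it selects $J$ and leaves those bands unpenalized.

We compare the Kullback-Leibler loss with the entropy loss of Stein:
$$L_{KL}=\operatorname{tr}(\hat\Omega\Sigma_0)-\log|\hat\Omega\Sigma_0|-p,\qquad L_E=\operatorname{tr}(\Omega_0\hat\Sigma)-\log|\Omega_0\hat\Sigma|-p .$$

### 2.2 Motivation

Let $m_i$ be the expected variance that the fitted model assigns to the $i$-th true standardized innovation. Lemma 1 shows that
$$m_i=1-k_i/n+E\operatorname{tr}\big(W_i^{-1}\hat\Sigma_{P_iP_i}\big). \tag{2.2}$$
Under banding, $\hat\Sigma_{P_iP_i}$ equals $W_i/n$. The trace is then $k_i/n$, which exactly repairs the downward bias of $\hat\sigma_i^2$.

With gaps, $\hat\Sigma_{P_iP_i}$ no longer reproduces $W_i/n$. If the two were independent, (2.2) would suggest the fixed point equation
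$$m=1-\gamma+\rho m,\qquad \rho=\frac{\gamma}{1-\gamma},$$
which has a positive solution only when $\gamma<1/2$. This is only a heuristic, since $\hat\Sigma$ is a rational function of the data whose degree grows with $p$. The proof replaces independence by a one-sided matrix inequality for weighted sums of the $W_i^{-1}$.

### 2.3 Arbitrary sets of bands

The first theorem needs no condition on the eigenvalues of $\Sigma_0$. Parts (i) and (ii) are standard in substance (see Dempster, 1972, and Lauritzen, 1996) and serve as benchmarks. In the limit statements, $k/n\to\gamma\in(0,1)$ and $K/p\to0$.

**Theorem 1.**

(i) *For every $J$, the risk $EL_{KL}$ depends only on $n$ and $k_1,\dots,k_p$, and*
$$p^{-1}EL_{KL}\to(1-\gamma)^{-2}+\log(1-\gamma)-1 .$$

(ii) *If $J=\{d,2d,\dots,kd\}$, then $E\hat\Sigma=\Sigma_0$ and $p^{-1}EL_E\to-\log(1-\gamma)$.*

(iii) *For every $J$ and every $0<x<\sqrt n-2\sqrt k$, there is an event $\mathcal E$ of probability at least $1-pe^{-x^2/2}$ such that*
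$$E(\hat\Sigma\,\mathbf 1_{\mathcal E})\preceq\frac{\Sigma_0}{1-\theta},\qquad \theta=\frac{k}{(\sqrt n-\sqrt k-x)^2}<1 .$$

By (iii), $L_E=O_P(p)$ for every pattern of gaps when $\gamma<1/4$ and $\log p=o(n)$.

### 2.4 Phase transition for scattered bands

**Definition 1.** The *overlap* of $J$ is $r=\max_{d\ge1}|J\cap(J+d)|$. The bands are *scattered* if $r\log p/n\to0$.

Banding has $r=k-1$. A Sidon set, in which all positive differences are distinct, has $r=1$, and is scattered whenever $\log p=o(n)$. Section 3 shows that most sparse sets of lags are scattered.

**Theorem 2.** *Assume conditions (A)–(C) in the Appendix. That is, $\Sigma_0$ is well conditioned, $k/n\to\gamma\in(0,1)$, $K/p\to0$, and the bands are scattered.*

(i) *(Inflation) If $\gamma<1/2$, then for every non-random sequence of matrices $A$ with bounded operator norm,*
$$p^{-1}\operatorname{tr}\{A(\hat\Sigma-c_\gamma\Sigma_0)\}\stackrel{P}{\longrightarrow}0,\qquad c_\gamma=\frac{(1-\gamma)^2}{1-2\gamma}.$$
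*In particular,*
$$p^{-1}L_E\stackrel{P}{\longrightarrow}-\log(1-\gamma)+\frac{\gamma^2}{1-2\gamma}.$$

(ii) *(Explosion) If $\gamma\ge1/2$, then $p^{-1}\operatorname{tr}\hat\Sigma\to\infty$ and $p^{-1}L_E\to\infty$ in probability.*

Comparing with Theorem 1(ii), the gaps cost $\gamma^2/(1-2\gamma)$ per variable. This cost does not depend on the true coefficients, which may change arbitrarily along each band. No stationarity or smoothness is assumed.

Rescaling does not remove the explosion. Dividing the residual sums of squares by $n-k_i$ instead of $n$ only increases $\hat\Sigma$. The best scalar multiple of $\hat\Sigma$, even if chosen with knowledge of $\Sigma_0$, has entropy loss per variable
$$\log\{p^{-1}\operatorname{tr}(\Omega_0\hat\Sigma)\}-\log(1-\gamma)+o_P(1).$$
This tends to $\log\{(1-\gamma)/(1-2\gamma)\}$ in case (i), and to infinity in case (ii).

*Remark*: The proof uses only the counting property (A.1) and the fact that $k_i=k$ for all but $o(p)$ indices. Theorem 2 therefore holds for any directed acyclic graph whose parent sets have these properties.

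### 2.5 Exponential growth at a finite sample size

The last theorem concerns independent variables and lags of comparable size. It is non-asymptotic and holds for every $p$.

**Theorem 3.** *Let $\Sigma_0$ be diagonal and $\max J<2\min J$. Put*
$$a=\frac{k(n-1)}{n(n-k-1)},\qquad \lambda=\frac{k}{n-k-1}\Big(1-\frac1n-\frac{2n}{(n-k)^2}\Big).$$

(i) *If $n\ge2k+1$, then $a<1$ and $E\hat\Sigma_{ii}\le\sigma_i^2/(1-a)$ for all $i$.*

(ii) *If $J$ is a Sidon set and $\lambda>1$, then for all $i>K$,*
$$E\hat\Sigma_{ii}\ge\sigma_i^2\,\frac{k}{2n}\,\lambda^{i/K-2}.$$

For $k\ge60$ and $n=2k-4$ we have $\lambda>1$. So for these Sidon sets the expected variances grow exponentially with $2k-4$ observations, and are bounded with $2k+1$. Also $\lambda\to\gamma/(1-\gamma)$ when $k/n\to\gamma$.

The exponential rate is proved only in expectation and for this class, whereas Theorem 2(ii) holds in probability but gives no rate. We do not know whether $\gamma<1/2$ suffices for every set of bands; Theorem 1(iii) gives $\gamma<1/4$. All the results concern the estimator (2.1) and are not minimax lower bounds.

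## 3 Examples and Numerical Values

### 3.1 Examples of scattered bands

I. *Sidon sets.* For a prime $k$, the numbers $2kj+(j^2\bmod k)$, $0\le j<k$, form a Sidon set in $[0,2k^2)$ (Erdős and Turán, 1941). Adding $2k^2$ to each gives a set to which Theorem 3 applies, and so does any subset.

II. *Random lags.* Let $J$ be a uniformly random $k$-subset of $\{1,\dots,K_1\}$, independent of the data, and put $m=\lceil e^2k^2/K_1+3\log K_1\rceil$. For each $d$, the pairs $\{x,x+d\}$ split into two families of disjoint pairs. The probability that $J$ contains $m$ pairs from a given family is at most
$$\binom{K_1}{m}(k/K_1)^{2m}\le e^{-m}\le K_1^{-3}.$$
Hence $r\le2m$ with probability at least $1-2K_1^{-2}$. Typical lag sets are therefore scattered once $k\log p=o(K_1)$ and $(\log p)^2=o(n)$.

### 3.2 Numerical values

Table 1 evaluates the limits in Theorems 1 and 2. The entries come from the formulas, not from simulation.

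Table 1: Limiting loss or risk per variable, and inflation factor.

| $\gamma$ | $L_{KL}$, any bands | $L_E$, banding | $L_E$, scattered | $c_\gamma$ |
|---|---|---|---|---|
| 0.10 | 0.129 | 0.105 | 0.118 | 1.01 |
| 0.25 | 0.490 | 0.288 | 0.413 | 1.13 |
| 0.40 | 1.267 | 0.511 | 1.311 | 1.80 |
| 0.45 | 1.708 | 0.598 | 2.623 | 3.03 |
| 0.50 | 2.307 | 0.693 | $\infty$ | – |
| 0.60 | 4.334 | 0.916 | $\infty$ | – |

The Kullback-Leibler column gives no sign of the transition. For the example in Section 1, take $60$ lags from Example I. With $n=100$ we have $\lambda>1.33$, and Theorem 3(ii) at $i=100K$ gives the bound $0.3\,\lambda^{98}>10^{11}$.

## Appendix: Proof of Theorems 1 and 2

The following conditions are used for Theorem 2 and Lemma 2.

(A) The eigenvalues of $\Sigma_0$ lie in $[\kappa^{-1},\kappa]$ for a constant $\kappa\ge1$.

(B) $k/n\to\gamma\in(0,1)$ and $K/p\to0$.

(C) $r\log p/n\to0$.

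We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{(q)}$ for the Schatten norm, and $|\cdot|_q$ for the $\ell_q$ norm. The unit vectors are $\mathbf e_i$, and $C$ denotes constants free of $n$. Vectors and matrices indexed by $P_i$ are padded with zeros to dimension $p$.

By the definition of $r$,
$$|P_i|\le k;\quad\text{each index lies in at most $k$ sets $P_i$;}\quad\text{each pair lies in at most $r$ sets $P_i$.}\tag{A.1}$$
Consequently, vectors $x_i$ supported on $P_i$ satisfy $\|\sum x_i\|^2\le k\sum\|x_i\|^2$. Matrices $H_i$ supported on $P_i\times P_i$ satisfy $\|\sum H_i\|\le k\max\|H_i\|$.

We use standard Wishart distribution theory (Muirhead, 1982) and four inequalities.

1. (Davidson and Szarek, 2001, Theorem II.13.) The smallest singular value of an $n\times k$ standard Gaussian matrix is below $\sqrt n-\sqrt k-x$ with probability at most $e^{-x^2/2}$.

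2. (Tropp, 2011, Theorem 1.2.) Let $d_\nu$ be symmetric $p\times p$ martingale differences with $d_\nu\preceq bI$ and $\sum E_{\nu-1}d_\nu^2\preceq vI$. Then
$$P\Big\{\lambda_{\max}\Big(\sum d_\nu\Big)\ge x\Big\}\le p\exp\{-x^2/(2v+2bx/3)\}.$$

3. (Junge and Xu, 2003.) For matrix martingale differences and $q\ge2$, with $C_q$ free of the dimension,
$$E\Big\|\sum d_i\Big\|_{(q)}^q\le C_q\Big\{E\operatorname{tr}\Big(\sum E_{i-1}d_i^Td_i\Big)^{q/2}+E\operatorname{tr}\Big(\sum E_{i-1}d_id_i^T\Big)^{q/2}+\sum E\|d_i\|_{(q)}^q\Big\}.$$

4. A real martingale $\mathcal M$ started at zero, with predictable variation $\langle\mathcal M\rangle$, satisfies $P(|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le v)\le v/x^2$. This follows by stopping and Chebyshev's inequality.

Let $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$ and $L_0=T_0^{-1}D_0^{1/2}$, so that $\Sigma_0=L_0L_0^T$. Define
$$G_i=W_i^{-1},\qquad \bar G_i=EG_i=\frac{(\Sigma_{0,P_iP_i})^{-1}}{n-k_i-1},\qquad \eta_i=\frac{\hat\phi_i-\phi_i}{\sigma_i},\qquad \delta_i=\frac{\hat\sigma_i}{\sigma_i}.$$
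Given $\mathcal F_{i-1}$, the variables $\eta_i\sim N(0,G_i)$ and $n\delta_i^2\sim\chi^2_{n-k_i}$ are independent. Put
$$N=\sum_i\mathbf e_i\eta_i^TL_0,\qquad \Delta=\operatorname{diag}(\delta_i),\qquad R=(I-N)^{-1}\Delta .$$
The matrix $N$ is strictly lower triangular, and $\hat T=D_0^{1/2}(I-N)L_0^{-1}$. Therefore
$$\hat\Sigma=L_0RR^TL_0^T,\qquad R=\Delta+NR,\qquad L_E=\|R\|_F^2-\sum_i\log\delta_i^2-p. \tag{A.2}$$

**Lemma 1.** *Let $\chi_i$ be $\mathcal F_{i-1}$-measurable indicators. Form $R'$ and $\hat\Sigma'$ with $\chi_i\eta_i$ in place of $\eta_i$, and let $m_i=E(R'R'^T)_{ii}$. Then*
$$m_i=1-k_i/n+E\{\chi_i\operatorname{tr}(G_i\hat\Sigma')\}.$$
*If the $m_i$ are finite, then $E\hat\Sigma'=L_0\operatorname{diag}(m_i)L_0^T$. They are finite if every $\chi_iG_i$ is bounded.*

**Proof of Lemma 1.** Row $i$ of $R'$ is $\delta_i\mathbf e_i^T+\chi_i\eta_i^TL_0R'$. The second term involves only earlier rows, which are $\mathcal F_{i-1}$-measurable and vanish in coordinate $i$. So the squared norm of row $i$ is $\delta_i^2+\chi_i\eta_i^T\hat\Sigma'\eta_i$. Its inner product with any earlier row has conditional mean zero. Taking expectations gives both formulas, and finiteness follows by induction. $\square$

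**Proof of Theorem 1.** For (i), note that
$$\operatorname{tr}(\hat\Omega\Sigma_0)=\|\Delta^{-1}(I-N)\|_F^2=\sum_i\delta_i^{-2}(1+\eta_i^T\Sigma_0\eta_i).$$
Hence
$$EL_{KL}=\sum_i\Big\{\frac{n(n-1)}{(n-k_i-1)(n-k_i-2)}+E\log\frac{\chi^2_{n-k_i}}{n}-1\Big\},$$
and the limit follows.

For (ii), we show by induction that $\hat\Sigma$ agrees with the sample covariance matrix on the index set $\{i\}\cup P_i$. Since $P_i\subset\{i-d\}\cup P_{i-d}$ for $i>d$, the induction hypothesis gives $\hat\Sigma_{P_iP_i}=W_i/n$. Then
$$\hat\Sigma_{P_i,i}=W_i\hat\phi_i/n=X_i^TY_i/n,\qquad \hat\Sigma_{ii}=\hat\phi_i^TW_i\hat\phi_i/n+\hat\sigma_i^2=\|Y_i\|^2/n .$$
Lemma 1 with $\chi_i=1$ now gives $m_i=1$. The claims follow from (A.2).

For (iii), let $\chi_i$ indicate that $W_i\succeq(k/\theta)\Sigma_{0,P_iP_i}$, and let $\mathcal E=\{\chi_i=1\text{ for all }i\}$. Inequality 1 bounds the probability of $\mathcal E$. By Lemma 1, $m_i\le1+\theta\max_{j<i}m_j$, so $m_i\le1/(1-\theta)$. Finally $\hat\Sigma\mathbf 1_{\mathcal E}\preceq\hat\Sigma'$. $\square$

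Assume (A)–(C) from now on. Then $\log p=o(n)$, and $(\bar G_i)_{aa}/(G_i)_{aa}\sim\chi^2_{n-k_i+1}/(n-k_i-1)$ for $a\in P_i$. By inequality 1 and chi-square tail bounds, there are a constant $B=B(\kappa,\gamma)$ and a sequence $\varepsilon_n\to0$ such that, with probability tending to one, for all $i$ and $a$,
$$\|G_i\|\le\frac Bn,\qquad |(G_i-\bar G_i)_{aa}|\le\frac{\varepsilon_n}{n},\qquad \Big|\delta_i^2-1+\frac{k_i}{n}\Big|\le\varepsilon_n. \tag{A.3}$$
We take $B$ large enough that also $\|\bar G_i\|\le B/n$.

**Lemma 2.**

(a) *For uniformly bounded non-random $\alpha_i$, the matrix $\Xi=\sum\alpha_i(G_i-\bar G_i)$ satisfies $\|\Xi\|_{(4)}=o_P(p^{1/4})$.*

(b) *Let $\Lambda_i$ be non-random diagonal matrices with uniformly bounded entries. For every $\varepsilon>0$, with probability tending to one,*
$$\sum_i\Lambda_i(G_i-\bar G_i)\Lambda_i\preceq\varepsilon I .$$

**Proof of Lemma 2.** For (a), work on the event (A.3). Then $\|\Xi\|\le C$ and $|\Xi_{aa}|\le C\varepsilon_n$. By (A.1),
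$$\sum_{a\ne b}\Xi_{ab}^2\le Cr\sum_i\|G_i-\bar G_i\|_F^2\le Crpk/n^2=o(p).$$
Hence $\|\Xi\|_{(4)}^4\le\|\Xi\|^2\|\Xi\|_F^2=o(p)$. We prove (b) in three steps.

**Step 1.** *Regularization.* Fix $\omega>0$, and let $G_i^\omega=(W_i+\omega nI)^{-1}$ on $P_i\times P_i$. We have $EG_i^\omega\preceq\bar G_i$. On (A.3), we also have $\|G_i-G_i^\omega\|\le\omega B^2/n$. As $\omega$ is arbitrary, it suffices to prove that $P\{\lambda_{\max}(F-EF)\ge\varepsilon\}\to0$ for
$$F=\sum_i\Lambda_iG_i^\omega\Lambda_i .$$
In the rest of this proof, constants may depend on $\omega$.

**Step 2.** *A martingale over the observations.* Let $x\sim N(0,\Sigma_0)$ be the $\nu$-th observation. Let $H_i$ and $F^{(\nu)}$ be the versions of $G_i^\omega$ and $F$ computed without it. Then $\|H_i\|\le C/n$, and the Sherman-Morrison formula gives
$$V:=F^{(\nu)}-F=\sum_ic_i\,\Lambda_iH_ixx^TH_i\Lambda_i\succeq0,\qquad c_i=\frac1{1+x^TH_ix}.$$
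Let $E_\nu$ condition on the first $\nu$ observations, and let $E_x$ integrate over $x$ alone. The martingale difference is
$$d_\nu=E_\nu F-E_{\nu-1}F=E_{\nu-1}V-E_\nu V .$$
Since $V\succeq0$ and $\|E_xV\|\le Ck/n^2$, we get $d_\nu\preceq(C/n)I$. Also $E_{\nu-1}d_\nu^2\preceq E_{\nu-1}V^2$. Step 3 shows that
$$E_x\|Vz\|^2\le Cr/n^2\quad\text{for every unit vector }z. \tag{A.4}$$
Inequality 2 then bounds the required probability by $p\exp(-n/(Cr))$, with $C$ depending on $\varepsilon$. This tends to zero by (C).

**Step 3.** *Proof of (A.4).* Put $v_i=H_i\Lambda_iz$, so that $\sum\|v_i\|^2\le C/n$. Let $\bar c_i=1/(1+\operatorname{tr}H_i\Sigma_0)$, and write $Vz=U+U'$ with
$$U=\sum_i\bar c_i(v_i^Tx)\Lambda_iH_ix,\qquad U'=\sum_i(c_i-\bar c_i)(v_i^Tx)\Lambda_iH_ix .$$

We have $|c_i-\bar c_i|\le|x^TH_ix-\operatorname{tr}H_i\Sigma_0|$ and $\|H_i\|_F^2\le C/n$. So $c_i-\bar c_i$ and $\|H_ix\|$ both have $L^6$ norm at most $Cn^{-1/2}$. By (A.1) and Hölder's inequality,
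$$E_x\|U'\|^2\le Ckn^{-2}\sum_i\|v_i\|^2\le C/n^2 .$$
Similarly, $\|E_xU\|^2\le Ck\sum\|H_i\Sigma_0v_i\|^2\le C/n^2$.

It remains to bound the variance of $U$. Its $a$-th coordinate is $x^T\Psi_ax$, where
$$\Psi_a=\sum_{i:\,a\in P_i}\bar c_i(\Lambda_i)_{aa}H_i\mathbf e_av_i^T .$$
This coordinate has variance at most $2\kappa^2\|\Psi_a\|_F^2$. Column $b$ of $\Psi_a$ receives at most $r$ terms if $b\ne a$, and at most $k$ terms if $b=a$. By the Cauchy-Schwarz inequality,
$$\sum_a\|\Psi_a\|_F^2\le\frac C{n^2}\sum_a\sum_{i:\,a\in P_i}\big\{r\|v_i\|^2+k(v_i)_a^2\big\}\le\frac{C(r+1)k}{n^2}\sum_i\|v_i\|^2\le\frac{Cr}{n^2}.$$
This proves (A.4) and the lemma. $\square$

**Proof of Theorem 2.** We expand $R=\sum_{l\ge0}M_l$, with $M_l=N^l\Delta$. Steps 1 to 3 show that any fixed number of these terms are asymptotically orthogonal, which gives a lower bound for $\|R\|_F$. Step 4 gives the matching upper bound when $\gamma<1/2$.

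Put $\rho=\gamma/(1-\gamma)$, $\rho_n=k/(n-k-1)$ and $Q_{ij}=(L_0^T\bar G_iL_0)_{jj}$. The matrix $Q$ is non-negative and strictly lower triangular. By (A) and (A.1),
$$\sum_jQ_{ij}=\frac{k_i}{n-k_i-1}\le\rho_n,\qquad \sum_iQ_{ij}\le\kappa^2\rho_n . \tag{A.5}$$
The first bound is an equality for $i>K$.

**Step 1.** *Bounds on $M_l$.* Apply inequality 3 to $d_i=\mathbf e_i\eta_i^T\mathbf 1\{\|G_i\|\le B/n\}$. Both sums of conditional variances are at most $BI$, and $E\|d_i\|_{(q)}^q\le C_q$. With (A.3), this gives $\|N\|_{(q)}=O_P(p^{1/q})$ for each fixed $q\ge2$. By Hölder's inequality, for each fixed $l$,
$$\|M_l\|\le\|M_l\|_{(4)}=O_P(p^{1/4}),\qquad \|M_l\|_F=O_P(p^{1/2}). \tag{A.6}$$

**Step 2.** *A recursion for traces.* Each $Z\in\{R,M_0,M_1,\dots\}$ can be written as $Z=\theta_Z\Delta+NZ^-$. Here $(\theta_Z,Z^-)$ equals $(1,R)$ for $Z=R$, equals $(1,0)$ for $Z=M_0$, and equals $(0,M_{l-1})$ for $Z=M_l$ with $l\ge1$. All these matrices are lower triangular, with $\mathcal F_i$-measurable $i$-th row.

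Whenever $Z=R$, we fix $\beta>0$ and read all error terms as multiplied by the indicator of
$$\mathcal B=\{\|R\|_F^2\le\beta p\}.$$
In every case, then, $\|Z\|_F+\|Z^-\|_F=O_P(p^{1/2})$.

Let $A$ be non-random with bounded norm. Define $\Phi(A)=L_0^T(\sum_iA_{ii}\bar G_i)L_0$, which also has bounded norm. We claim that for $M=M_l$,
$$\operatorname{tr}(AMZ^T)=\theta_M\theta_Z\sum_iA_{ii}\delta_i^2+\operatorname{tr}\{\Phi(A)M^-(Z^-)^T\}+o_P(p). \tag{A.7}$$
To prove this, split the left side, $\sum_{i,j}A_{ji}(MZ^T)_{ij}$, into off-diagonal and diagonal terms.

*Step 2.1. Off-diagonal terms.* The terms with $j<i$ sum to
$$\sum_i\eta_i^TL_0M^-\Big(\sum_{j<i}A_{ji}Z^T\mathbf e_j\Big),$$
which is a martingale. A strictly triangular part of $A$ has norm at most $\lceil\log_2p\rceil\|A\|$. Indeed, it splits into $\lceil\log_2p\rceil$ families of dyadic blocks, and the blocks within a family have disjoint rows and disjoint columns. On (A.3), the predictable variation is therefore at most
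$$Cn^{-1}(\log p)^2\|M^-\|^2\|Z\|_F^2 .$$
The terms with $j>i$ form a martingale in the same way, with bound $Cn^{-1}(\log p)^2\|M\|^2\|Z^-\|_F^2$. Both bounds are $o_P(p^2)$ by (A.6). By inequality 4, both sums are $o_P(p)$.

*Step 2.2. Diagonal terms.* Put $\Gamma=L_0M^-(Z^-)^TL_0^T$. The diagonal terms sum to
$$\theta_M\theta_Z\sum_iA_{ii}\delta_i^2+\sum_iA_{ii}\eta_i^T\Gamma\eta_i .$$
The block $\Gamma_{P_iP_i}$ is $\mathcal F_{i-1}$-measurable, so $\sum A_{ii}\{\eta_i^T\Gamma\eta_i-\operatorname{tr}(G_i\Gamma)\}$ is a martingale. On (A.3), its predictable variation is at most $Ckn^{-2}\|\Gamma\|_F^2=o_P(p^2)$. This martingale is thus $o_P(p)$.

Replacing $G_i$ by $\bar G_i$ in $\sum A_{ii}\operatorname{tr}(G_i\Gamma)$ changes it by at most
$$\kappa\|\Xi\|_{(4)}\|M^-\|_{(4)}\|Z^-\|_F=o_P(p),$$
by Lemma 2(a) and (A.6). This proves (A.7).

**Step 3.** *The lower bound, and proof of (ii).* Iterating (A.7) shows that $\operatorname{tr}(AM_lM_{l'}^T)=o_P(p)$ for $l\ne l'$. It also shows that $\operatorname{tr}(AM_lM_l^T)$ and $\operatorname{tr}(AM_lR^T)$ both equal
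$$\sum_j\Phi^l(A)_{jj}\delta_j^2+o_P(p).$$
Now $\Phi(A)_{jj}=\sum_iA_{ii}Q_{ij}$. By (A.5), $|Q^l\mathbf 1-\rho_n^l\mathbf 1|_1\le C_lK=o(p)$. With (A.3), the last display equals $(1-\gamma)\rho^l\operatorname{tr}A+o_P(p)$.

Put $R^{(t)}=\sum_{l\le t}M_l$ and $c^{(t)}=(1-\gamma)\sum_{l\le t}\rho^l$. For each fixed $t$ we obtain
$$\operatorname{tr}\{AR^{(t)}R^{(t)T}\}=c^{(t)}\operatorname{tr}A+o_P(p), \tag{A.8}$$
$$\|R-R^{(t)}\|_F^2=\|R\|_F^2-c^{(t)}p+o_P(p)\quad\text{on }\mathcal B. \tag{A.9}$$
The left side of (A.9) is non-negative. Hence
$$P(\|R\|_F^2\le\beta p)\to0\quad\text{for every }\beta<\sup_tc^{(t)}. \tag{A.10}$$
The supremum is $c_\gamma$ if $\gamma<1/2$, and is infinite otherwise. Part (ii) now follows from (A.2), (A.3) and $\operatorname{tr}\hat\Sigma\ge\kappa^{-1}\|R\|_F^2$.

**Step 4.** *The upper bound when $\gamma<1/2$.* The column sums of $Q$ may exceed one, so we cannot simply sum the recursion in Lemma 1. We sum it with weights. Fix $q>1$ so close to one that $\rho\kappa^{2-2/q}<1$. Fix a small $\varepsilon>0$, and define $h$ by $h^{1-1/q}=\varepsilon^{-2}$. In this step, $C$ does not depend on $\varepsilon$.

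*Step 4.1. A weighted matrix inequality.* Let $\pi_i\ge1$ be any non-random weights, and put
$$\tilde\pi_a=k^{-1}\sum_{i:\,a\in P_i}\pi_i .$$
Call a pair $(i,a)$ with $a\in P_i$ *heavy* if $\pi_i>h\tilde\pi_a$, and *light* otherwise. Let $\pi_a^*$ be the part of the sum defining $\tilde\pi_a$ that comes from heavy pairs. For $z\in\mathbb R^p$, split $z_{P_i}=z_i'+z_i''$ into its light and heavy coordinates.

Apply Lemma 2(b) with $(\Lambda_i)_{aa}=(\pi_i/\tilde\pi_a)^{1/2}\le h^{1/2}$ for light pairs, and zero otherwise. Evaluate the resulting inequality at the vector $(\tilde\pi_a^{1/2}z_a)_a$. With probability tending to one, for all $z$,
$$\sum_i\pi_iz_i'^T(G_i-\bar G_i)z_i'\le\varepsilon\sum_a\tilde\pi_az_a^2 .$$
On (A.3), replacing $z_i'$ by $z_{P_i}$ changes the $i$-th quadratic form by at most
$$(2B/n)\|z_{P_i}\|\,\|z_i''\|\le(B/n)\big(\varepsilon\|z_{P_i}\|^2+\varepsilon^{-1}\|z_i''\|^2\big).$$
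Hence, with probability tending to one,
$$\sum_i\pi_iG_i\preceq\Theta:=\sum_i\pi_i\bar G_i+(B+1)\operatorname{diag}\big(\varepsilon\tilde\pi_a+\varepsilon^{-1}\pi_a^*\big). \tag{A.11}$$

*Step 4.2. Choice of the weights.* Define $\pi$ by $\pi_j=1+(L_0^T\Theta L_0)_{jj}$, that is,
$$\pi_j=1+\sum_i\pi_iQ_{ij}+(B+1)\sum_a(L_0)_{aj}^2\big(\varepsilon\tilde\pi_a+\varepsilon^{-1}\pi_a^*\big). \tag{A.12}$$
The right side involves only $\pi_i$ with $i>j$. So (A.12) determines non-random weights by backward recursion.

We bound each term in $\ell_q$. Jensen's inequality gives $|\tilde\pi|_q\le|\pi|_q$. Each $a$ belongs to at most $k/h$ heavy pairs, so Hölder's inequality gives
$$|\pi^*|_q\le h^{-(1-1/q)}|\pi|_q=\varepsilon^2|\pi|_q .$$
The matrix with entries $(L_0)_{aj}^2$ has row and column sums at most $\kappa$. Thus the last term of (A.12) has $\ell_q$ norm at most $C\varepsilon|\pi|_q$. By (A.5) and interpolation, $|Q^T\pi|_q\le\rho_n\kappa^{2-2/q}|\pi|_q$.

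For small $\varepsilon$ and large $n$, these bounds yield $|\pi|_q\le Cp^{1/q}$. Summing (A.12) over $j$ then gives $|\pi|_1\le p+\rho_n|\pi|_1+C\varepsilon p$. Therefore
$$|\pi|_1\le\frac{(1+C\varepsilon)p}{1-\rho_n}. \tag{A.13}$$

*Step 4.3. Stopping.* Let $\tau$ be the first $t$ at which either $\|G_t\|>B/n$ or $\sum_{i\le t}\pi_iG_i\not\preceq\Theta$, with $\tau=\infty$ if there is none. The indicator $\chi_i=\mathbf 1\{i<\tau\}$ is $\mathcal F_{i-1}$-measurable. By (A.3) and (A.11), $P(\tau=\infty)\to1$, so $P(R'=R)\to1$ in the notation of Lemma 1.

By construction, $\sum\pi_i\chi_iG_i\preceq\Theta$ always holds. Lemma 1 and (A.12) give
$$\sum_i\pi_im_i\le\sum_i\pi_i\Big(1-\frac{k_i}n\Big)+\operatorname{tr}(\Theta\,E\hat\Sigma')=\sum_i\pi_i\Big(1-\frac{k_i}n\Big)+\sum_j(\pi_j-1)m_j .$$
All terms are finite, so we may cancel $\sum\pi_im_i$. Using (A.13),
$$E\|R'\|_F^2=\sum_jm_j\le\Big(1-\frac kn\Big)|\pi|_1+K^{1-1/q}|\pi|_q\le\{c_\gamma+C\varepsilon+o(1)\}p. \tag{A.14}$$

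**Step 5.** *Proof of (i).* Put $\zeta=\|R'\|_F^2/p$. By (A.10) and bounded convergence, $E(c_\gamma-\zeta)_+\to0$. Then (A.14) gives $\limsup E(\zeta-c_\gamma)_+\le C\varepsilon$. Since $P(R'=R)\to1$ and $\varepsilon$ is arbitrary, $\|R\|_F^2/p\to c_\gamma$ in probability. With (A.2) and (A.3), this gives the limit of $L_E/p$.

Next, (A.9) with $\beta>c_\gamma$ shows that $\|R-R^{(t)}\|_F^2/p\to c_\gamma-c^{(t)}$ in probability. For $A'=L_0^TAL_0$ we have $\operatorname{tr}A'=\operatorname{tr}(A\Sigma_0)$, and
$$\big|\operatorname{tr}(A\hat\Sigma)-\operatorname{tr}\{A'R^{(t)}R^{(t)T}\}\big|\le\|A'\|\,\|R-R^{(t)}\|_F\,\big(\|R\|_F+\|R^{(t)}\|_F\big).$$
Apply (A.8) to $A'$, let $n\to\infty$, and then let $t\to\infty$. This completes the proof. $\square$

## Supplement: Proof of Theorem 3

**Proof of Theorem 3.** The estimator is equivariant under rescaling of the variables, so we may take $\Sigma_0=I$. Put $K_0=\min J$. Let $R_{P_i}$ consist of the rows of $R$ indexed by $P_i$, and define the $n\times p$ matrices
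$$w_i=X_iW_i^{-1}R_{P_i},$$
with $w_i=0$ for $i\le K_0$. Row $i$ of $R$ is $Y_i^Tw_i+\delta_i\mathbf e_i^T$.

For any sequence $f$ that vanishes at non-positive indices, write $(\mathcal Af)_i=k^{-1}\sum_{s\in J}f_{i-s}$. Set
$$v_i=E\|w_i\|_F^2,\qquad u_i=E\|(\mathcal Aw)_i\|_F^2 .$$
By Lemma 1, $E\hat\Sigma_{ii}=1-k_i/n+v_i$.

**Step 1.** *An exact recursion.* Let $\tilde Y_j$, $j\in P_i$, be the columns of $X_iW_i^{-1}$. Then
$$w_i=\sum_{j\in P_i}\tilde Y_jY_j^Tw_j+\sum_{j\in P_i}\delta_j\tilde Y_j\mathbf e_j^T. \tag{S.1}$$
Let $\mathcal H_i=\mathcal F_{i-2K_0}$, which is trivial if $i\le2K_0$. For $j\in P_i$, both $w_j$ and $X_j$ are $\mathcal H_i$-measurable. Since $K<2K_0$, the vectors $Y_j$, $j\in P_i$, are independent standard Gaussian given $\mathcal H_i$. Moreover, these $w_j$ vanish in all columns indexed by $P_i$. So the first sum in (S.1) is orthogonal to each term of the second, and those terms are mutually orthogonal.

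By rotation invariance, $E(\tilde Y_jY_j^T)=I/n$. Changing the sign of $Y_j$ changes the sign of $\tilde Y_j$ and preserves $\delta_j$. Hence
$$E(w_i\mid\mathcal H_i)=g(\mathcal Aw)_i,\qquad g=k/n. \tag{S.2}$$

Rotation invariance also gives
$$E\{(W_i^{-1})_{jl}Y_jY_l^T\}=n^{-1}E\{(W_i^{-1})_{jl}(W_i)_{jl}\}\,I .$$
For $l=j$, the scalar expectation on the right is $(n-2)/(n-k_i-1)$. Its sum over $l$ is one, so by symmetry it equals $-1/(n-k_i-1)$ for $l\ne j$.

If $i\le2K_0$, the first sum in (S.1) vanishes, and otherwise $k_i=k$. In both cases,
$$v_i=a(\mathcal Av)_i-bu_i+s_i,\qquad b=\frac{k^2}{n(n-k-1)},\qquad s_i=\sum_{j\in P_i}\frac{(n-k_j)(n-2)}{n^2(n-k_i-1)}. \tag{S.3}$$
For $s_i$ we used that $n\delta_j^2=Y_j^T\Pi_jY_j$, where $\Pi_j$ is an $\mathcal H_i$-measurable projection of rank $n-k_j$. By induction all these quantities are finite. We have $0\le s_i\le a$ for all $i$, and $s_i\ge k(n-2)/n^2\ge k/(2n)$ for $i>K$.

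**Step 2.** *Proof of (i).* The inequality $a<1$ is equivalent to $n(n-2k-1)+k>0$, which holds if $n\ge2k+1$. From $v\le a\mathcal Av+a$, induction gives $v_i\le a/(1-a)$. Hence $E\hat\Sigma_{ii}\le1/(1-a)$.

**Step 3.** *Bounding $u$.* Put $\xi_i=w_i-g(\mathcal Aw)_i$. By (S.2), $\xi_i$ has mean zero given $\mathcal H_i$, and $E\|\xi_i\|_F^2\le v_i$. It depends only on $\mathcal H_i$ and $(Y_j)_{j\in P_i}$. Since the $Y_j$ are independent, the martingale $E(\xi_i\mid\mathcal F_j)$ changes only at times $j\in P_i$.

Fix $l$. For a Sidon set, $l-j$ has at most two ordered representations as a sum of two lags. So each $j$ lies in $P_i$ for at most two indices $i\in P_l$. By orthogonality of martingale increments,
$$E\|(\mathcal A\xi)_l\|_F^2\le\frac2{k^2}\sum_{i\in P_l}E\|\xi_i\|_F^2\le\frac2k(\mathcal Av)_l .$$
Now $\mathcal Aw=g\mathcal A\mathcal Aw+\mathcal A\xi$. Using $\|x+y\|^2\le\|x\|^2/g+\|y\|^2/(1-g)$ and Jensen's inequality, we obtain
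$$u\le g\mathcal Au+\frac{2}{k(1-g)}\mathcal Av. \tag{S.4}$$

**Step 4.** *Proof of (ii).* Put $\mu=bg/(1-g)$ and $f=v-\mu u$. Note that
$$b+\mu=\frac b{1-g},\qquad \lambda=a-\frac{2b}{k(1-g)^2}.$$
By (S.3), (S.4) and $\lambda>1$,
$$f=a\mathcal Av-\frac{b}{1-g}u+s\ \ge\ \lambda\mathcal Av-\mu\mathcal Au+s\ \ge\ \lambda\mathcal Af+s .$$
Induction on $i$ shows that $f\ge0$, and hence that $f_i\ge k/(2n)$ for $i>K$. Induction on $t$ then gives $f_i\ge\lambda^tk/(2n)$ for $i>(t+1)K$. Take $t=\lceil i/K\rceil-2$ and use $E\hat\Sigma_{ii}\ge v_i\ge f_i$. This proves the theorem. $\square$
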